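# A ROBUST ACS THEOREM FOR CONTINUOUS ENCODERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the $k$-sparse vectors in the unit ball of $\mathbb R^p$, with $k\ge2$ and $p\ge 2k+1$, be observed through a possibly nonlinear map with lower restricted isometry bound $\sqrt{1-\delta}$. Suppose that a continuous encoder gives them new $k$-sparse codes with uniform reconstruction error $\varepsilon<\sqrt{1-\delta}/6$. We prove that every true feature is traced by a single learned unit, whatever the decoder and however many units there are. With exactly $p$ units and a calibration condition, we also recover the codes in the calibrated range, up to a signed permutation and an input-dependent rescaling. The error is at most $2\varepsilon/\sqrt{1-\delta}$, the bound conjectured by Hillar and Rhea, and this is optimal. For matrices and $\varepsilon\le\sqrt{1-\delta}/20$, calibration is unnecessary and the rescaling can be fixed, at the cost of a factor 10.

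## 1. Introduction

Fix $k\ge2$ and $p\ge2k+1$. Write $S_{p,k}$ for the vectors of $\mathbb R^p$ with at most $k$ nonzero entries, and $\|\cdot\|$ for the Euclidean or spectral norm. We treat two cases together.

- In the *signed case*, $X=\{a\in S_{p,k}:\|a\|\le1\}$ and $E=\{\pm e_1,\dots,\pm e_p\}$.
- In the *nonnegative case*, $X$ and $E$ are the nonnegative parts of these sets.

The members of $E$ are called *directions*.

**Definition 1.** *A map $A:X\to\mathbb R^m$, not necessarily linear, has $(2k,\delta)$-lower-RIP, where $0\le\delta<1$, if*
$$\|A(a)-A(a')\|\ge\sqrt{1-\delta}\,\|a-a'\|\quad\text{for all }a,a'\in X.\tag{1}$$
*When $A$ is a matrix, we require this on all of $S_{p,k}$.*

We assume (1) throughout.

**Definition 2.** *A coder of width $q$, sparsity $K$ and error $\varepsilon$ is a pair of maps $f:X\to S_{q,K}$ and $B:S_{q,K}\to\mathbb R^m$ with*
$$\|A(a)-B(f(a))\|\le\varepsilon\quad\text{for all }a\in X.\tag{2}$$
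*The coder is continuous if $f$ is continuous. Nothing is required of $B$.*

For example, $f$ is continuous when it is a continuous $A$ followed by a ReLU or soft-thresholding network. Put
$$\rho:=\frac{2\varepsilon}{\sqrt{1-\delta}}.$$
By (1) and (2),
$$f(a)=f(a')\ \Longrightarrow\ \|a-a'\|\le\rho.\tag{3}$$

Hillar and Rhea [5] conjectured that if $A,B\in\mathbb R^{m\times p}$ and $K=k$, then $f(a)$ is within $\rho$ of a fixed permutation and rescaling of $a$. The error has to be measured in the units of $a$, because $(f,B)\mapsto(tf,B/t)$ preserves (2). Even then, the conjecture fails for discontinuous $f$ at $\varepsilon=1/\sqrt k$ when $k$ is large. Also, a wide dictionary can code exactly without containing any true column. Both examples are in Section 7.

We show that continuity of $f$ removes both obstacles, and that linearity is then largely unnecessary. For continuous coders we prove the following.

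- **Extra sparsity (Theorem 1).** If $K=k+r$, then within $\rho$ of each $j$-sparse point of $X$ of norm less than $1-\rho$ there is a point with a $(j+2r)$-sparse code. This holds at any width, and the count is optimal for $j+r\le k$.
- **Features at any width (Theorem 2, the main result).** If $K=k$ and $\rho<1/3$, then each true half-axis, up to any length below $1-\rho$, is traced within $\rho$ by its own learned half-axis.
- **Codes at width $p$ (Theorem 3).** If also $q=p$ and the coder is calibrated (Definition 4), then $\|a-D(a)P^Tf(a)\|\le\rho$ in the calibrated range. Here $P$ is a fixed signed permutation and $D(a)$ is a nonnegative diagonal matrix. The bound is attained.
- **Matrices (Theorem 4).** In the signed case with $A,B\in\mathbb R^{m\times p}$, $K=k$ and $\rho\le1/10$, a fixed $D$ gives error at most $10\rho$.

**Earlier work.** Hillar and Rhea prove dictionary recovery for $k=1$. For $k=2$ they propose a connectedness argument on circles, followed by a passage to wedge products. Sections 4 and 5 develop these two suggestions.

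Hillar and Sommer [6] prove exact linear uniqueness. Garfinkle and Hillar [4] prove linear stability, with constants depending on the dictionary and the sample; for $k\ge2$ their theorem needs width below $2p$. The recent theorems of Nelson, Karaletsos and Locatello [8] and of Peng, Kleinberg and Garg [9] assume a linear learned dictionary with its own restricted isometry property. Xu et al. [12] treat exact reconstruction under linear mixing and, with Gaussian assumptions, piecewise linear mixing.

To our knowledge, no earlier result has a noise threshold independent of both $k$ and the width, even for matrices. On the other hand, several of these works allow finite samples, mean-square error or discontinuous encoders. We need the uniform bound (2), as in [5], and we give no algorithm.

Our test maps come from the van Kampen–Flores theorem (see [7]), which Volovikov [11] extended to manifold targets. That branching forces flats to stay near singular flats is known for quasi-isometric embeddings of CAT(0) cube complexes [1]. Supports of top-dimensional cycles are used in that subject much as in our Lemma 3; see [2]. Lemma 4 uses Alexandrov's classical approximate inverse of a map with small fibers. The averaging in Section 6 is standard in distance estimates for operator algebras [10].

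## 2. Collisions

Fix a continuous coder of width $q$ and sparsity $K$. We use Borsuk's theorem in the following form [3, §4]: *if $U=-U$ is a bounded open neighborhood of $0$ in $\mathbb R^{d+1}$, then every continuous odd map $\partial U\to\mathbb R^d$ has a zero.*

**Definition 3.** *A test map is a continuous map $\Theta:\Omega\to X$, where $\Omega=-\Omega$ is a compact neighborhood of $0$ in a Euclidean space, such that $\|\Theta(\xi)-\Theta(-\xi)\|>\rho$ on $\partial\Omega$. We write $\beta=f\circ\Theta$, and call $\xi$ a collision if $\beta(\xi)=\beta(-\xi)$.*

**Lemma 1** (Some Collision Is Unstable)**.** *Suppose that $\Theta$ is a test map on $\Omega\subset\mathbb R^{d+1}$ and that $F:\Omega\to\mathbb R^d$ is continuous and odd. Then some collision is a limit of zeros of $F$ that are not collisions.*

*Proof.* Let $Z=F^{-1}(0)$, and let $Z_0$ be the set of collisions in $Z$. The set $Z_0$ is compact, is symmetric and contains $0$. It misses $\partial\Omega$ by (3).

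If the lemma fails, then $Z\setminus Z_0$ is compact. For small $\eta>0$, the set $U=\{\xi:\operatorname{dist}(\xi,Z_0)<\eta\}$ then satisfies $\overline U\subset\Omega$ and $\overline U\cap Z=Z_0$. So $F$ has no zero on $\partial U$, contradicting Borsuk's theorem. □

Let $V_d$ be the $d\times q$ Vandermonde matrix with entries $j^{\,i-1}$. Its kernel contains no nonzero $d$-sparse vector.

**Lemma 2** (Dense Collisions Are Stable)**.** *Suppose that $\xi_0$ is a collision and that $\beta(\xi_0)$ has at least $2K-d$ nonzero entries. Then every $\xi$ near $\xi_0$ with $V_d\beta(\xi)=V_d\beta(-\xi)$ is a collision.*

*Proof.* For $\xi$ near $\xi_0$, the supports of $\beta(\xi)$ and $\beta(-\xi)$ both contain the support of $\beta(\xi_0)$. Hence $\beta(\xi)-\beta(-\xi)$ is $d$-sparse. □

We build test maps from medians. For $z\in\mathbb R^{2n+1}$, let $z^\circ$ be $z$ with its median subtracted from every entry. The map $z\mapsto z^\circ$ is continuous, odd and positively homogeneous, and it vanishes only on constant vectors. The vector $z^\circ$ has at most $n$ positive and at most $n$ negative entries.

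We write $\omega_+$ for the positive part of a vector $\omega$, so that
$$\omega_+-(-\omega)_+=\omega,\qquad \|\omega_+\|^2+\|(-\omega)_+\|^2=\|\omega\|^2.\tag{4}$$

## 3. A first question

Can a continuous code be dense throughout a neighborhood of a very sparse vector? Only to the extent that $K$ exceeds $k$.

**Theorem 1.** *Suppose that $(f,B)$ is a continuous coder of any width and of sparsity $k+r$, where $r\ge0$. Suppose that $a_0\in X$ has $j$ nonzero entries and $\|a_0\|<1-\rho$. Then there is $y\ge0$ with $\|y\|\le\rho/\sqrt2$ such that $a_0+y\in X$ and $f(a_0+y)$ is $(j+2r)$-sparse.*

*Proof.* Choose a set $J$ of $2(k-j)+1$ coordinates outside the support of $a_0$. Let $\xi=(w,z)$, where $w$ is supported on the support of $a_0$ and $z\in\mathbb R^J$ has sum zero. These $\xi$ form a space of dimension $2k-j$. Put
$$\omega(\xi)=w+z^\circ,\qquad\Theta(\xi)=a_0+\omega(\xi)_+,\qquad\Omega=\{\xi:\|\omega(\xi)\|\le1-\|a_0\|\}.$$
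The map $\omega$ is positively homogeneous and vanishes only at $0$, so $\Omega$ is compact. The vector $\Theta(\xi)$ has at most $j+(k-j)$ nonzero entries and norm at most 1. By (4), $\Theta$ is a test map.

Apply Lemma 1 to $F(\xi)=V_d(\beta(\xi)-\beta(-\xi))$ with $d=2k-j-1$, and call the resulting collision $\xi_0$. By Lemma 2, $\beta(\xi_0)$ has fewer than $2(k+r)-d=j+2r+1$ nonzero entries. By (3), $\|\omega(\xi_0)\|\le\rho$. Take $y$ to be the shorter of the two vectors $\omega(\pm\xi_0)_+$. □

The count $j+2r$ is optimal when $j+r\le k$. To see this, assign distinct unit vectors $u_\sigma\in\mathbb R^2$ to the sign patterns $\sigma$. For $a\in S_{p,n}$, let $c(a)$ be the $n$-th largest of the numbers $|a_i|$. The map
$$a\mapsto\big(a-c(a)\operatorname{sign}(a),\ c(a)\,u_{\operatorname{sign}(a)}\big)\in S_{p,n-1}\times\mathbb R^2$$
is continuous and injective. Apply it to the sparse part successively for $n=k,\dots,k-r+1$, and add 2 to each of the $2r$ recorded numbers.

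This gives a continuous injection $f:X\to S_{p+2r,k+r}$, so $B=A\circ f^{-1}$ on its image has error 0. Every code near $a_0$ has at least $j+2r$ nonzero entries.

## 4. Tracing Theorems

With $j=1$ and $r=0$, Theorem 1 finds a code with at most one active unit near each point of a true axis of norm below $1-\rho$. We now show that one unit serves along the whole segment.

**Theorem 2.** *Suppose that $(f,B)$ is a continuous coder of sparsity $k$ and any width $q$. Suppose that $\rho<1/3$, and fix $T$ with $2\rho<T<1-\rho$. Then for each $v\in E$ there is $b_v\in\mathbb R^q$ with exactly one nonzero entry such that:*

*(a) $b_v=f(Tv+y)$ for a $k$-sparse $y$ with $\|y\|\le\rho/\sqrt2$ and $\langle y,v\rangle\ge0$;*

*(b) every point of the segment $[0,b_v]$ equals $f(a)$ for some $a$ within $\rho$ of $[0,Tv]$;*

*(c) every point of $[0,Tv]$ is within $\rho$ of some $a$ with $f(a)\in[0,b_v]$;*

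*(d) the vectors $\varphi(v):=b_v/\|b_v\|$, for $v\in E$, are distinct.*

*In particular, if $A$ is $L$-Lipschitz, then $A([0,Tv])$ and $B([0,b_v])$ are at Hausdorff distance at most $\varepsilon+L\rho$.*

*Proof.* After permuting coordinates, and reflecting one in the signed case, we may assume that $v=e_1$.

*Step 1: a test map that runs along the axis.* Let $\xi=(s,w,z)$, where $s,w\in\mathbb R$ and $z\in\mathbb R^{2k-1}$ has sum zero. These $\xi$ form a space of dimension $2k$. Put $\hat s=\operatorname{sign}(s)(|s|-1)_+$. Regarding $\mathbb R^{2k+1}$ as the first coordinates of $\mathbb R^p$, define
$$\omega(\xi)=(w,\hat s,z^\circ)^\circ,\qquad\Theta(\xi)=T(1-|s|)_+\,e_1+\omega(\xi)_+,\qquad\Omega=\{\xi:\|\omega(\xi)\|\le1-T\}.$$
As a function of $(w,\hat s,z)$, the map $\omega$ is positively homogeneous. It vanishes only at $0$, because $z^\circ$ has a zero entry. Hence $\Omega$ is compact.

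If $|s|\ge1$, then $\Theta(\xi)=\omega(\xi)_+$ is $k$-sparse. If $|s|\le1$, then $(w,0,z^\circ)$ has at least $k+1$ nonnegative entries and at least $k+1$ nonpositive entries. Its median is therefore $0$, and
$$\Theta(\xi)=\big(T(1-|s|)+w_+,\ 0,\ (z^\circ)_+\big)\tag{5}$$
is again $k$-sparse. Also $\|\Theta(\xi)\|\le1$ and $\Theta(\xi)-\Theta(-\xi)=\omega(\xi)$. Since $1-T>\rho$, the map $\Theta$ is a test map.

*Step 2: a segment of collision values.* Let $\Gamma$ be the set of 1-sparse vectors, zero allowed, of the form $\beta(\xi)$ with $\xi$ a collision. Let $\Gamma_1\subset\Gamma$ consist of those that arise from a collision with $s=0$. Both sets are compact. We claim that
$$[0,b]\subset\Gamma\quad\text{for some }b\in\Gamma_1.\tag{6}$$

Suppose not. A connected subset of the union of the coordinate axes that contains $0$ and $b$ contains $[0,b]$. So the component of $0$ in $\Gamma\cup\{0\}$ misses $\Gamma_1$. In a compact metric space, a component is the intersection of the clopen sets containing it. Hence there is a clopen $C\subset\Gamma\cup\{0\}$ with $0\in C$ and $C\cap\Gamma_1=\emptyset$.

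Choose a continuous $\tau:\mathbb R^q\to[0,1]$ that equals 1 on $C$ and vanishes on a neighborhood of $\Gamma\setminus C$. Define the odd map
$$F(\xi)=V_{2k-1}\big(\beta(\xi)-\beta(-\xi)\big)+s\,\big(\tau(\beta(\xi))+\tau(\beta(-\xi))\big)\,e_{2k-1}\in\mathbb R^{2k-1}.$$
By Lemma 1, some collision $\xi_0=(s_0,w_0,z_0)$ is a limit of zeros of $F$ that are not collisions. Put $b=\beta(\xi_0)$.

The first $2k-2$ coordinates of $F(\xi)$ are $V_{2k-2}(\beta(\xi)-\beta(-\xi))$. By Lemma 2 with $d=2k-2$, the vector $b$ has at most one nonzero entry, so $b\in\Gamma$.

The equation $F(\xi_0)=0$ gives $s_0\tau(b)=0$. Thus $b\in\Gamma_1$ or $\tau(b)=0$, and in either case $b\notin C$. It follows that $b\neq0$ and that $\tau$ vanishes near $b$. So $F(\xi)=V_{2k-1}(\beta(\xi)-\beta(-\xi))$ near $\xi_0$. By Lemma 2 with $d=2k-1$, every zero of $F$ near $\xi_0$ is a collision. This contradiction proves (6).

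*Step 3: the conclusions.* Let $b_v$ be the vector in (6). At a collision $\xi$, equations (3) and (4) show that one of $\omega(\pm\xi)_+$ has norm at most $\rho/\sqrt2$. Together with (5), this gives (a). It also shows that $[0,b_v]\subset f(N)$, where $N$ is the compact set
$$N=X\cap\{ce_1+y:\ 0\le c\le T,\ y\ge0,\ \|y\|\le\rho/\sqrt2\}.$$
This gives (b).

By Theorem 1 with $a_0=0$, there is $a^*\ge0$ with $\|a^*\|\le\rho/\sqrt2$ and $f(a^*)=0$. Let $t\in[0,T]$. If $t\le a_1^*$, then $a^*$ is within $\rho$ of $te_1$. Otherwise consider the closed sets
$$f(N\cap\{a_1\le t\})\ni0,\qquad f(N\cap\{a_1\ge t\})\ni b_v.$$
They cover $[0,b_v]$, so they share a point of it. Hence there are $a,a'\in N$ with $f(a)=f(a')\in[0,b_v]$ and $a_1\le t\le a_1'$. By (3), one of them has first coordinate within $\rho/2$ of $t$. Its distance from $te_1$ is at most $(\rho^2/4+\rho^2/2)^{1/2}\le\rho$. This gives (c).

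By (a) and (3), every $a$ with $f(a)=b_v$ satisfies $\langle a,v\rangle\ge T-\rho>\rho$. Since $a^*$ does not, $b_v\ne0$.

Finally, suppose that $\varphi(v)=\varphi(v')$ with $v\neq v'$, and say $b_v\in[0,b_{v'}]$. Since $\langle v',v\rangle\le0$, part (b) for $v'$ gives $a$ with $f(a)=b_v$ and $\langle a,v\rangle\le\rho$. This is a contradiction, which proves (d). □

The argument for $v=e_i$ uses (2) only on the nonnegative codes supported in one set of $2k+1$ coordinates containing $i$.

For a matrix $A$, let $\|A\|_{\rm restricted}$ be the maximum of $\|Aa\|$ over $k$-sparse unit vectors, as in [5].

**Corollary 1.** *Suppose that $A\in\mathbb R^{m\times p}$ and $B\in\mathbb R^{m\times q}$, with $q$ arbitrary. Suppose that a continuous $f:X\to S_{q,k}$ satisfies (2) with $\rho<1/3$. Then there are distinct indices $\pi(1),\dots,\pi(p)$ and nonzero scalars $d_i$ with*
$$\|Ae_i-d_iBe_{\pi(i)}\|\le\frac32\left(1+\frac{\sqrt2\,\|A\|_{\rm restricted}}{\sqrt{1-\delta}}\right)\varepsilon\qquad(1\le i\le p).$$

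*Proof.* Take $T=2/3$, and write $b_{e_i}=Td_ie_{\pi(i)}=f(a^i)$ with $a^i$ as in Theorem 2(a). The estimate follows from (2).

For distinctness we argue as in [5, Theorem 1]. If $b_{e_i}=\lambda b_{e_j}$ with $i\ne j$, then (1) and (2) give $\|a^i-\lambda a^j\|\le(1+|\lambda|)\rho/2$. But Theorem 2(a) gives $\|a^i-\lambda a^j\|\ge(1+|\lambda|)(T-\rho)/\sqrt2$, which is larger. □

## 5. Wedge Products Without Linearity

Let $Y$ be the cone generated by $X$, so $Y$ is $S_{p,k}$ or its nonnegative part. In this section $f:X\to Y$ is continuous and satisfies (2). Let $\partial X$ be the set of unit vectors in $X$.

**Definition 4.** *A vector $b\in Y$ is inner if the segment $[0,b]$ misses $f(\partial X)$. The coder is calibrated to radius $R$ if $f(a)$ is inner whenever $\|a\|\le R$.*

For example, the coder is calibrated if inputs of norm at most $R$ receive shorter codes than inputs of norm 1. If $A$ and $B$ are matrices, it is calibrated to every radius $R<1-\rho$. Indeed, suppose that $\lambda f(a)=f(a')$ with $0\le\lambda\le1$ and $\|a'\|=1$. Then (1) and (2) give $\|\lambda a-a'\|\le\rho$, so $\|a\|\ge1-\rho$.

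Assume calibration to some radius $R\in(0,1)$. All homology has coefficients in $\mathbb F_2$.

Call a subset of $E$ *admissible* if it contains no two opposite directions. Let $\mathbb F_2^E$ have basis $[v]$, $v\in E$. Identify a subset $U\subset E$ with $\bigwedge_{v\in U}[v]$, and put $\partial U=\sum_{v\in U}(U\setminus\{v\})$.

Let $\mathcal Z\subset\wedge^k\mathbb F_2^E$ be the space of sums $\zeta$ of admissible $k$-sets with $\partial\zeta=0$. Let $|\zeta|\subset Y$ be the union of the closed cones spanned by the sets occurring in $\zeta$.

The space $\partial X$ is triangulated by the admissible sets of size at most $k$, so
$$H_k(X,\partial X)=\mathcal Z=H_k(Y,Y\setminus0).$$
Calibration implies $0\notin f(\partial X)$. Hence $f$ induces a linear map $\Phi:\mathcal Z\to\mathcal Z$. This map takes the place of the wedge power of a matrix.

**Lemma 3** (Cycles Are Covered)**.** *Suppose that $b$ is inner and $\zeta\in\mathcal Z$. Then $f_*\zeta$ is nonzero in $H_k(Y,Y\setminus b)$ if and only if $b\in|\Phi\zeta|$. In that case $b\in f(X\cap|\zeta|)$.*

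*Proof.* Take $n>\|b\|_1$ and let $O=\{y\in Y:\|y\|_1\ge n\}$. Both $Y\setminus[0,b]$ and $Y\setminus0$ deformation retract radially onto $O$. So the natural maps
$$H_k(Y,O)\to H_k(Y,Y\setminus[0,b])\to H_k(Y,Y\setminus0)$$
are isomorphisms. Since $b$ is inner, $f_*\zeta$ is defined in the middle group. It is therefore represented there by the sum of the cones of $\Phi\zeta$, truncated at $\|y\|_1=n$.

Subdivide so that $b$ is a vertex. There are no $(k+1)$-simplices, so this chain is nonzero in $H_k(Y,Y\setminus b)$ exactly when one of its simplices contains $b$.

Finally, $\zeta$ is represented by a chain in $X\cap|\zeta|$. If the image of that set misses $b$, then $f_*\zeta=0$ in $H_k(Y,Y\setminus b)$. □

Next take $2k$ distinct directions $v_1,v_1',\dots,v_k,v_k'$ such that directions with different subscripts are orthogonal. Then
$$\zeta=\bigwedge_{i=1}^k\big([v_i]+[v_i']\big)\tag{7}$$
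lies in $\mathcal Z$. The map $\iota(x)=\sum_i\big((x_i)_+v_i+(-x_i)_+v_i'\big)$ is a norm-preserving homeomorphism from $\mathbb R^k$ onto $|\zeta|$. It satisfies $\|x-x'\|\le\kappa\|\iota(x)-\iota(x')\|$ with $\kappa=\sqrt2$. If every $v_i'=-v_i$, then $|\zeta|$ is a coordinate subspace and we take $\kappa=1$.

**Lemma 4** (Flats Do Not Collapse)**.** *Suppose that $\zeta$ is as in (7) and $\|x_0\|+\kappa\rho<R$. Then $f(\iota(x))\in|\Phi\zeta|$ for some $x$ with $\|x-x_0\|\le\kappa\rho$. In particular, $\Phi\zeta\ne0$.*

*Proof.* Let $\Delta$ be the closed unit ball of $\mathbb R^k$, and put $G=f\circ\iota$ on $\Delta$. Fix $\eta>0$ with $\|x_0\|+\kappa\rho+2\eta<R$. By (3) and compactness, there is $\eta'>0$ such that $\|G(x)-G(x')\|\le\eta'$ implies $\|x-x'\|\le\kappa\rho+\eta$.

Triangulate $Y$ locally finitely with mesh at most $\eta'/2$. Let $N$ be the union of the closed simplices that meet $G(\Delta)$. For each vertex $y$ of $N$, choose $g(y)\in\Delta$ with $\|G(g(y))-y\|\le\eta'/2$. Extend $g$ affinely over simplices. If $y$ is a vertex of a simplex containing $G(x)$, then $\|g(y)-x\|\le\kappa\rho+\eta$. By convexity,
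$$\|g(G(x))-x\|\le\kappa\rho+\eta\qquad(x\in\Delta).\tag{8}$$

Choose $x_1$ within $\eta$ of $x_0$ and outside every image of a simplex that has dimension less than $k$. Then $g^{-1}(x_1)$ is a finite set of interior points of $k$-simplices.

By (8), the straight-line homotopy from the identity to $g\circ G$ keeps $\partial\Delta$ away from $x_1$. So $g\circ G$ sends the fundamental class of $(\Delta,\partial\Delta)$ to a nonzero class of $(\mathbb R^k,\mathbb R^k\setminus x_1)$. This homomorphism factors through
$$H_k\big(N,N\setminus g^{-1}(x_1)\big)=\bigoplus_{b\in g^{-1}(x_1)}H_k(Y,Y\setminus b),$$
where the equality is excision. Hence $f_*\zeta$ is nonzero at some $b\in g^{-1}(x_1)$.

This $b$ must have the form $G(x)$, and (8) gives $\|x-x_0\|\le\kappa\rho+2\eta$. Thus $b$ is inner, and Lemma 3 gives $b\in|\Phi\zeta|$. Now let $\eta\to0$ and use compactness. □

**Theorem 3.** *Suppose that $f:X\to Y$ is continuous and satisfies (2). Suppose that the coder is calibrated to radius $R$, where $3\rho<R<1$. Then there is a signed permutation matrix $P$, an ordinary one in the nonnegative case, with the following properties.*

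*(a) For each $a\in X$ with $\|a\|\le R$, there is a nonnegative diagonal matrix $D(a)$ with*
$$\|a-D(a)P^Tf(a)\|\le\frac{2}{\sqrt{1-\delta}}\,\varepsilon.\tag{9}$$

*(b) In the signed case, for each set $S$ of $k$ coordinates, every inner vector of $P\mathbb R^S$ lies in $f(X\cap\mathbb R^S)$.*

*(c) In the signed case, if $f$ is $L$-Lipschitz and $\|a\|<R-\rho$, then the part of $P^Tf(a)$ outside the support of $a$ has norm at most $L\rho$.*

Part (a) says that the entries of $a$ that the code misses, or reports with the wrong sign, have total Euclidean norm at most $\rho$. Part (c) bounds the spurious entries.

*Proof.* Apply Theorem 2 with $2\rho<T<R-\rho$. The map $\varphi:E\to E$ is injective, hence bijective. Each $b_v$ is inner by Theorem 2(a).

*Step 1: if $\varphi(v)$ occurs in $\Phi\zeta$, then $v$ occurs in $\zeta$.* The hypothesis gives $b_v\in|\Phi\zeta|$. By Lemma 3, $b_v=f(a)$ for some $a\in|\zeta|$. Theorem 2(a) and (3) give $\langle a,v\rangle\ge T-\rho>0$. This is possible only if $v$ occurs in $\zeta$.

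*Step 2: $\Phi$ is the restriction of $\wedge^k\varphi$.* Let $U$ be an admissible $(k+1)$-set. The only nonzero cycle in $\wedge^k\mathbb F_2^E$ using only directions from $\varphi(U)$ is $\partial\varphi(U)$. By Step 1,
$$\Phi(\partial U)=c_U\,\partial\varphi(U)\quad\text{for some }c_U\in\mathbb F_2.$$

For an admissible $(k+2)$-set $W$, apply $\Phi$ to the identity $\sum_{w\in W}\partial(W\setminus\{w\})=0$. The coefficient of $\varphi(W\setminus\{w,w'\})$ shows that $c_{W\setminus\{w\}}=c_{W\setminus\{w'\}}$. So $c_U$ is unchanged when one direction of $U$ is replaced by a direction in an unused coordinate. Such moves connect all admissible $(k+1)$-sets, since a sign can be changed by moving out and back. Hence all the $c_U$ are equal.

The cycles $\partial U$ span $\mathcal Z$, because the complex of all admissible sets is a sphere or a simplex of dimension $p-1>k-1$. Lemma 4 with $x_0=0$ shows that $\Phi\neq0$. Therefore every $c_U=1$.

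In particular, $\partial\varphi(U)\in\mathcal Z$ for every $U$. Since $k\ge2$, the map $\varphi$ sends non-opposite pairs to non-opposite pairs. By counting, it also sends opposite pairs to opposite pairs. So $\varphi$ is the restriction of a signed permutation matrix $P$, and $|\Phi\zeta|=P|\zeta|$ for all $\zeta\in\mathcal Z$.

*Step 3: the conclusions.* Let $\|a\|\le R$, and let $\sigma$ be the set of directions given by the signs of the nonzero entries of $P^Tf(a)$. Since $p\ge2k+1$, we can extend $\sigma$ to an admissible $(k+1)$-set $U$ using coordinates where both $a$ and $P^Tf(a)$ vanish.

Then $f(a)\in P|\partial U|$. By Lemma 3, $f(a)=f(a')$ for some $a'\in|\partial U|$, and $\|a-a'\|\le\rho$ by (3). Setting the added coordinates of $a'$ to zero does not increase its distance from $a$. The resulting vector is a nonnegative combination of $\sigma$, so it has the form $D(a)P^Tf(a)$. This proves (a).

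Part (b) is Lemma 3 applied to the cycle (7) with $|\zeta|=\mathbb R^S$.

For (c), extend the support of $a$ to a $k$-set $S$ using coordinates where $P^Tf(a)$ vanishes. Lemma 4 gives $a'$ with $\|a-a'\|\le\rho$ and $P^Tf(a')\in\mathbb R^S$. So the part of $P^Tf(a)$ outside the support of $a$ has norm at most $\|f(a)-f(a')\|\le L\rho$. □

The constant in (9) is optimal. Let $\rho<1/4$ and $A=\sqrt{1-\delta}\,I$, and put
$$f(a)=a-\min\{(a_1)_+,\rho\}\,e_1,\qquad B(b)=\sqrt{1-\delta}\,\big(b+\tfrac\rho2e_1\big).$$
This coder has error $\varepsilon$ and is calibrated to every $R<1-\rho$. Since $f(\rho e_1)=0$, equality holds in (9) at $a=\rho e_1$.

The dependence of $D$ on $a$ is also unavoidable. The map $f(a)=\|a\|a$ is injective, so it belongs to a coder of error 0.

## 6. Back to Matrices

For matrices, the rescaling can be made independent of $a$.

**Theorem 4.** *Work in the signed case. Suppose that $A,B\in\mathbb R^{m\times p}$ and that $A$ has $(2k,\delta)$-lower-RIP. Suppose that some continuous $f:X\to S_{p,k}$ satisfies (2) with $\varepsilon\le\sqrt{1-\delta}/20$. Then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ such that*
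$$\|a-DP^Tb\|\le\frac{20}{\sqrt{1-\delta}}\,\varepsilon$$
*for all $a\in X$ and $b\in S_{p,k}$ with $\|Aa-Bb\|\le\varepsilon$. In particular, this holds for $b=f(a)$.*

*Proof.* Replace $f$ by $a\mapsto\|a\|f(a/\|a\|)$, with value $0$ at $0$. The new map is continuous and satisfies $\|Aa-Bf(a)\|\le\varepsilon\|a\|$. Theorem 3 applies with $R=1/2$. After permuting the columns of $B$ and changing their signs, we may assume that its signed permutation is the identity.

All sufficiently short vectors are inner. So Theorem 3(b) and scaling give the following. For each $k$-set $S$ and each nonzero $b\in\mathbb R^S$, there is a nonzero $x\in\mathbb R^S$ with $\|Ax-Bb\|\le\varepsilon\|x\|$.

Define a linear map $M_S:\mathbb R^S\to\mathbb R^S$ by letting $AM_Sb$ be the orthogonal projection of $Bb$ onto $A\mathbb R^S$. Both $\|A(M_Sb-x)\|$ and $\|AM_Sb-Bb\|$ are at most $\varepsilon\|x\|$. Put $\theta=\rho/2$ and $\theta'=\theta/(1-\theta)$. Then $\|M_Sb\|\ge(1-\theta)\|x\|>0$. Hence $M_S$ is invertible and
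$$\|AM_Sb-Bb\|\le\sqrt{1-\delta}\;\theta'\,\|M_Sb\|.\tag{10}$$

If $b$ is supported in $S\cap S'$, then (1) and (10) give $\|M_Sb-M_{S'}b\|\le\theta'(\|M_Sb\|+\|M_{S'}b\|)$. It follows that
$$\|M_Sb-M_{S'}b\|\le\gamma\|M_Sb\|,\qquad\gamma:=\frac{2\theta'}{1-\theta'}=\frac{\rho}{1-\rho}\le\frac19.\tag{11}$$

Let $Q$ be the coordinate projection onto a subset of $S$. Choose $S'$ meeting $S$ in exactly that subset. Then (11) gives
$$\|(I-Q)M_SQb\|\le\gamma\|M_SQb\|\qquad(b\in\mathbb R^S).\tag{12}$$

For each $i$, fix a $k$-set $S_i\ni i$. By (12), the $i$-th entry of $M_{S_i}e_i$ has absolute value at least $\sqrt{1-\gamma^2}\,\|M_{S_i}e_i\|>0$. Rescale the $i$-th column of $B$ to make this entry equal to 1. This preserves (10)–(12), and together with the earlier relabeling it defines $P$ and $D$. By (11), every diagonal entry of every $M_S$ is now within $\gamma/\sqrt{1-\gamma^2}$ of 1.

Write $M=M_S$ and $J=2Q-I$. Then
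$$M-JMJ=2QM(I-Q)+2(I-Q)MQ.$$
The two terms have orthogonal domains and orthogonal ranges, so (12) bounds the norm of their sum by $2\gamma\|M\|$. The average of $JMJ$ over all $Q$ is the diagonal part of $M$. Hence $\mu:=\|M-I\|$ satisfies
$$\mu\le\frac{\gamma}{\sqrt{1-\gamma^2}}+2\gamma(1+\mu).$$
Since $\rho\le1/10$, this gives $\mu\le4.3\rho\le0.43$.

Finally, suppose that $\|Aa-Bb\|\le\varepsilon$ with $a\in X$ and $b\in\mathbb R^S$. Put $c=M_Sb$. By (1) and (10), $\|a-c\|\le\theta+\theta'\|c\|$. Therefore $\|c\|\le(1+\theta)/(1-\theta')\le1.11$ and $\|a-c\|\le1.1\rho$. Also
$$\|b-c\|\le\frac{\mu}{1-\mu}\|c\|\le8.4\rho.$$
Thus $\|a-b\|\le10\rho$. □

## 7. Which hypotheses are needed?

In the four examples below, $A=I$ and codes are signed.

**Continuity is needed at large width.** Let the columns of $B$ be all the vectors $e_i\pm e_j$ with $i<j$. Every $k$-set splits into pairs and at most one triple, so its coordinate subspace is spanned by $k$ columns of $B$. Hence (2) holds with $\varepsilon=0$ for some $f$. Yet every column of $B$ is at least $45^\circ$ from every axis, so Corollary 1 fails without continuity.

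**Continuity is needed at width $p$.** Obtain $B$ from $I$ by replacing the first two columns with $(e_1\pm e_2)/\sqrt2$. Put $f(a)=B^{-1}a$ when this vector is $k$-sparse. Otherwise $a$ has $k$ nonzero entries, and we delete the smallest one before applying $B^{-1}$.

Then (2) holds with $\varepsilon=1/\sqrt k$. The codes $f(e_1)$ and $f(e_2)$ agree entrywise in absolute value. So for any $P$ and $D$, the error $\|a-DP^Tf(a)\|$ is at least $1/\sqrt2$ at $a=e_1$ or at $a=e_2$. For large $k$, Theorem 4 therefore fails without continuity.

**Code recovery needs width $p$.** Let $B=[\,I\mid e_1+e_2\,]$ and $f(a)=(a-t(e_1+e_2),\,t)$, where $t=\min\{a_1,a_2\}_+$. This coder is continuous, exact and $k$-sparse. It contains every true column, as Corollary 1 requires. But it codes positive multiples of $e_1+e_2$ with the extra unit alone.

**Nonlinear code recovery needs a condition such as calibration.** Let $k=2$. In the plane of the first two coordinates, consider the connected open set $W=\{x_1>0,\ x_2>0\}\cup\{x_1>1\}$. Given any $a_0\in X\cap W$, choose a compactly supported homeomorphism of $W$ that takes $a_0$ to $2e_1$.

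Let $f$ be this homeomorphism on $X\cap W$ and the identity elsewhere. Then $f$ is continuous and injective, so it belongs to a coder of error 0. But $f(a_0)$ has one nonzero entry while $a_0$ has two, so (9) fails at $a_0$.

Small discontinuities, such as those of hard thresholding at a low level, can be absorbed into the error.

**Lemma 5** (Small Jumps)**.** *Suppose that $(f,B)$ is a coder of sparsity $k$ and error $\varepsilon$, and that $B$ is $L$-Lipschitz. Suppose that each point of $X$ has a neighborhood on which every coordinate of $f$ oscillates by at most $\eta$. Then $B$ belongs to a continuous coder of sparsity $k$ and error $\varepsilon+2L\eta\sqrt k$.*

*Proof.* A partition of unity gives a continuous $g:X\to\mathbb R^q$ with $\|g(a)-f(a)\|_\infty\le\eta$ for all $a$. Put $\tilde f_j=\operatorname{sign}(g_j)(|g_j|-\eta)_+$. Then $\tilde f$ is continuous, the support of $\tilde f(a)$ lies in that of $f(a)$, and $\|\tilde f(a)-f(a)\|\le2\eta\sqrt k$. □

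## References

[1] S. Bader, O. Bensaid and H. Petyt, *From branching quasiflats to flats in CAT(0) cube complexes*, arXiv:2605.10248.

[2] M. Bestvina, B. Kleiner and M. Sageev, *Quasiflats in CAT(0) 2-complexes*, Algebr. Geom. Topol. 16 (2016).

[3] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[4] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, IEEE Trans. Signal Process. 67 (2019); arXiv:1606.06997.

[5] C. J. Hillar and D. Rhea, *A robust ACS conjecture*, manuscript.

[6] C. J. Hillar and F. T. Sommer, *When can dictionary learning uniquely recover sparse data from subsamples?*, IEEE Trans. Inform. Theory 61 (2015); arXiv:1106.3616.

[7] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.

[8] W. Nelson, T. Karaletsos and F. Locatello, *Toward identifiable sparse autoencoders*, arXiv:2605.31245.

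[9] K. Peng, J. Kleinberg and N. Garg, *A testable theory of atomic features*, arXiv:2610.05794.

[10] S. Rosenoer, *Distance estimates for von Neumann algebras*, Proc. Amer. Math. Soc. 86 (1982).

[11] A. Yu. Volovikov, *On the van Kampen–Flores theorem*, Math. Notes 59 (1996).

[12] D. Xu, D. Yao, S. Lachapelle, P. Taslakian, J. von Kügelgen, F. Locatello and S. Magliacane, *A sparsity principle for partially observable causal representation learning*, ICML 2024.
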